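# Norm Convergence and Divergence of Gradient Descent Algorithm for Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

We determine the convex losses for which early stopping can replace the Tikhonov penalty when the error of a ranking function is measured in the norm of a reproducing kernel Hilbert space. Unpenalized gradient descent satisfies an oracle inequality against the regularization path if and only if the second derivative of the loss is a locally doubling measure. For the hinge loss and its Huber-type smoothings, even convergence fails. For every regular kernel in dimension at least three, including the Gaussian kernel, we construct a ranking problem on which the regularized solution converges at a polynomial rate while gradient descent stays a fixed distance from every target function.

## 1. Introduction

This paper asks whether gradient descent for bipartite ranking needs a penalty in order to approach its target functions in the norm of a reproducing kernel Hilbert space (RKHS).

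Let $\rho^+,\rho^-$ be probability measures on a compact metric space $\mathcal X$. The sample $S$ consists of $m$ points drawn from $\rho^+$ and $n$ points drawn from $\rho^-$, all independent. Put $N=\min\{m,n\}$. A *loss* is a convex function $\phi:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $\phi'(0)<0$. For a pair $\mathbf x=(x^+,x^-)$ write $f(\mathbf x)=f(x^+)-f(x^-)$. The expected and empirical risks are

$$\mathcal E(f)=E\,\phi(f(\mathbf x)),\qquad \mathcal E_S(f)=E_S\,\phi(f(\mathbf x)),\tag{1.1}$$

where $E$ integrates against $\rho^+\times\rho^-$ and $E_S$ averages over the $mn$ sample pairs. The target function set $\vartheta$ consists of the measurable minimizers of $\mathcal E$.

Let $K$ be a Mercer kernel with RKHS $(\mathcal H_K,\|\cdot\|)$. Put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\|K_x\|$. We consider problems in which $\mathcal E$ attains its minimum on $\mathcal H_K$, and denote by $f^*$ the minimizer of least norm. It is classical that

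$$f_\lambda=\arg\min_{f\in\mathcal H_K}\Big\{\mathcal E(f)+\frac\lambda2\|f\|^2\Big\}\tag{1.2}$$

converges in norm to $f^*$ as $\lambda\to0$, whatever the loss.

**Definition 1.1.** Put $\nabla\mathcal E_S(f)=E_S[\phi'_-(f(\mathbf x))(K_{x^+}-K_{x^-})]$, where $\phi'_-$ is the left derivative. The unpenalized gradient descent ranking algorithm is

$$f_1^S=0,\qquad f_{t+1}^S=f_t^S-\eta_t\nabla\mathcal E_S(f_t^S).\tag{1.3}$$

Its elapsed time is $\tau_t=\sum_{j<t}\eta_j$. The *data-free* algorithm uses $E$ in place of $E_S$.

Chen, He and Pan [1] study (1.3) with the additional term $-\eta_t\lambda f_t^S$. They derive polynomial rates for the RKHS distance to $\vartheta$ under the approximation condition

$$\|f_\lambda-f^*\|^2\le C_\beta\lambda^\beta.\tag{1.4}$$

For the least square loss the penalty can be dropped, because the iteration is linear and spectral calculus applies [2, 3]. For general convex losses, the analyses of unpenalized methods in [4–6] bound the excess risk. Norm estimates for such losses have used a penalty [1, 7], or local strong convexity together with smoothness [8]. The directions of the two paths are compared in [9] when the infimum is not attained. It is also known that gradient methods need not select the minimizer of least norm [10].

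The question has an older side in nonlinear analysis. Bruck [11] proved that convex gradient flows converge weakly when a minimizer exists, and strongly for even functions. Gripenberg [12] and Okochi [13] relaxed the evenness. Baillon [14] showed that strong convergence can fail, and discrete examples followed [15, 16]. These examples are built for the purpose in an abstract Hilbert space. To our knowledge, none was known for the risk of a standard loss with a standard kernel.

We borrow three ideas from this literature: the comparison with a reflected later iterate [11–13], the use of infinitely many quarter turns [14, 16], and the fact that a gradient path approaches every point of lower risk [17]. Two ingredients are new. A summation over time scales turns the reflection argument into learning rates, under a condition on the loss that is also necessary. A geometric construction shows that the derivatives of an ordinary kernel supply a new plane for each quarter turn.

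## 2. Main Results

We use the step sizes

$$\eta_t=\eta_*t^{-\theta},\qquad 0\le\theta<1.\tag{2.1}$$

If $\theta\le1/2$, which includes constant steps, we also assume that $\phi$ has a locally Lipschitz derivative. For $0<\delta<1$ put $\omega_N=\sqrt{\log(2/\delta)/N}$. Each theorem below also holds for the data-free algorithm, with $\omega_N=0$.

We regard $\phi''$ as the measure given by $\phi''([u,v))=\phi'_-(v)-\phi'_-(u)$. For an interval $I=[u,v)$, let $kI$ be the concentric interval of the same type and $k$ times the length.

**Definition 2.1.** The loss is *doubling* if for every $b>0$ there is $C_b$ such that $\phi''(2I)\le C_b\,\phi''(I)$ for all such intervals $I\subset[-b,b]$.

**Theorem 2.2.** *Let $\phi$ be doubling and $R\ge2$. There are $c,C>0$ and $\alpha\in(0,1]$, depending only on $\phi,\theta,R$, with the following property. If $\kappa,\|f^*\|\le R$ and $\eta_*\le c$, then with confidence $1-\delta$,*

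$$\|f_t^S-f^*\|^2\le C\big\{\|f_\lambda-f^*\|^2+\lambda^\alpha+(\lambda\tau_t)^{-\alpha}+\tau_t\omega_N\big\}\tag{2.2}$$

*for all $\lambda\in(0,1]$ and all $t\ge2$ with $\tau_t\omega_N\le c$.*

Taking $\lambda=\tau_t^{-1/2}$ gives learning rates without a penalty.

**Corollary 2.3.** *Under these assumptions, $\|f_t^S-f^*\|\to0$ in probability whenever $\tau_t\to\infty$ and $\tau_t=o(\sqrt N)$. If (1.4) holds and $\tau_t\asymp N^{1/4}$, then $\|f_t^S-f^*\|^2=O_P(N^{-\min\{\alpha,\beta\}/8})$.*

No other loss admits such an inequality.

**Theorem 2.4.** *Suppose that $\phi$ is not doubling. There are $R,c>0$ with the following property. For every $\varepsilon\in(0,1)$ there are a problem with a unique minimizer $f^*$ in $\mathcal H_K$ and $\kappa,\|f^*\|\le R$, and a number $\lambda\in(0,\varepsilon]$ with $\|f_\lambda-f^*\|\le\varepsilon$, such that for $\eta_*\le c$, with confidence $1-\delta$,*

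$$\|f_t^S-f^*\|\ge\frac1{16}\quad\text{whenever }\lambda\tau_t\le\frac1\varepsilon\text{ and }\tau_t\omega_N\le c.\tag{2.3}$$

Thus, without doubling, the right side of (2.2) cannot be replaced by any function of its four terms that tends to zero with them.

Our last theorem shows that the iterates can fail to converge on one fixed problem with a prescribed kernel.

**Definition 2.5.** The loss is of *hinge type* if $\{\phi=0\}=[1,\infty)$ and $\phi(u)=\phi(0)-u$ on $(-\infty,u_0]$ for some $u_0>0$.

A kernel on $\mathcal X\subset\mathbb R^d$ is *regular* if there is an open ball $U\subset\mathcal X$ such that $x\mapsto K_x$ is continuously differentiable from $U$ to $\mathcal H_K$, and $K_{x_1},\dots,K_{x_k},\partial_1K_{x_1},\dots,\partial_dK_{x_1}$ are linearly independent for all distinct $x_1,\dots,x_k\in U$.

Suppose that $\mathcal X$ has nonempty interior. Then every translation invariant kernel with a positive spectral density of finite second moment is regular, because a nontrivial exponential polynomial cannot vanish identically. This covers the Gaussian and inverse multiquadric kernels and the Matérn kernels of order greater than $1$.

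**Theorem 2.6.** *Let $\phi$ be of hinge type, and let $K$ be any regular kernel with $d\ge3$. There are distributions $\rho^+,\rho^-$ and constants $c,C>0$ such that*

$$f^*\in\vartheta,\qquad\|f_\lambda-f^*\|^2\le C\lambda\quad\text{for all }\lambda>0,\tag{2.4}$$

*and yet, for $\eta_*\le c$ and all $m,n$, with confidence $1-\delta$,*

$$\inf_{f\in\vartheta\cap\mathcal H_K}\|f_t^S-f\|\ge c\quad\text{for every }t\text{ with }\tau_t\omega_N\le c.\tag{2.5}$$

*In particular, the data-free iterates satisfy (2.5) for every $t$.*

**Table 1:** Behavior of (1.3) for common losses.

| Loss function | Doubling | Conclusion |
|---|---|---|
| $(1-u)^2$, $\ \log(1+e^{-u})$, $\ e^{-u}$ | yes | (2.2) holds |
| $\lvert1-u\rvert^q$ with $q>1$; any real analytic loss | yes | (2.2) holds |
| $(1-u)_+^2$ | no | (2.2) fails |
| $(1-u)_+$ | no | (2.5) for the Gaussian kernel |
| $3/4-u$ for $u\le1/2$, $\ (1-u)_+^2$ for $u\ge1/2$ | no | (2.5) for the Gaussian kernel |

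In the first two rows, $\phi''$ is comparable near each point $u_1$ to a power $|u-u_1|^k$ with $k>-1$, which gives doubling. Losses of hinge type can be infinitely differentiable, so the divergence is not caused by a kink.

The proof of (2.5) also covers the penalized algorithm of [1] whenever $\lambda\le1$ and $\lambda\tau_t\le c$. For Lipschitz losses, the analysis in [1] takes $\lambda=t^{-\gamma}$ with $\gamma<1-\theta$. Our example shows that the threshold $1-\theta$ cannot be raised.

The results have three limitations. We do not optimize $\alpha$. Theorem 2.4 excludes uniform bounds, but it does not assert that every nondoubling loss has a single divergent problem. Finally, the distributions in Theorem 2.6 are discrete, and for finite samples we treat only times $\tau_t=O(\sqrt N)$.

## 3. Proof of Main Results

Let $R\ge\max\{2,\kappa,\|f^*\|\}$ and put

$$B=\{h:\|h\|\le R+2\},\quad G(h)=\mathcal E(f^*+h)-\mathcal E(f^*),\quad h_t=f_t^S-f^*,\quad g_t=\nabla\mathcal E_S(f_t^S).$$

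Until the end of the proof of Theorem 2.2, constants depend only on $\phi,\theta,R$, or on $\phi,b$ in Lemma 3.3. Since $-\lambda f_\lambda$ is a subgradient of $\mathcal E$ at $f_\lambda$,

$$G(h)+\lambda\|h\|^2\le-\lambda\langle h,f^*\rangle\qquad\text{for }h=f_\lambda-f^*.\tag{3.1}$$

In particular, this $h$ satisfies $\|h\|\le\|f^*\|$ and $G(h)\le\lambda\|f^*\|^2$.

The sample enters only through

$$W=\sup_{h\in B}|(\mathcal E_S-\mathcal E)(f^*+h)|+\|\nabla\mathcal E_S(f^*)-\nabla\mathcal E(f^*)\|,$$

which is zero in the data-free case.

**Lemma 3.1.** *With confidence $1-\delta$, one has $W\le C\omega_N$.*

*Proof.* The operator $E_S$ is the average, over all matchings of size $N$ between the two samples, of empirical means of $N$ independent pairs. For each matching, the expected supremum is at most $C/\sqrt N$ by symmetrization and the contraction principle [18]. The gradient term has the same bound by a variance computation. Convexity now bounds the expectation of $W$ by $C/\sqrt N$. Replacing one positive or one negative point changes $W$ by at most $C/m$ or $C/n$, respectively. McDiarmid's inequality [19] finishes the proof. □

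**Lemma 3.2.** *Let $\eta_*\le1$ be sufficiently small, let $\tau_tW\le1/8$, and put $\zeta_j=\eta_j^2\|g_j\|^2+4\eta_jW$. Then $\|h_j\|\le R+1$ for $j\le t$, and*

$$\|h_{j+1}-w\|^2\le\|h_j-w\|^2+2\eta_j\big(G(w)-G(h_j)\big)+\zeta_j\qquad(j<t,\ w\in B).\tag{3.2}$$

*Moreover, for some $\alpha_0\in(0,1]$,*

$$\sum_{j<t}\zeta_j\le C\eta_*+4\tau_tW,\qquad\sum_{s\le j<t}\zeta_j\le C(\tau_s^{-\alpha_0}+\tau_tW)\quad\text{if }\tau_s\ge1.\tag{3.3}$$

*Proof.* If $h_j\in B$, then (3.2) follows by expanding the square, because $g_j$ is a subgradient of $\mathcal E_S$.

Suppose that $\|h_i\|\le R+1$ for $i\le j$. Then $\|g_i\|\le C$, and $h_{j+1}\in B$ for small $\eta_*$. If $\theta>1/2$, we have $\sum_{i\le j}\eta_i^2\|g_i\|^2\le C\eta_*$. If $\theta\le1/2$, then $\nabla\mathcal E_S$ is Lipschitz on $f^*+B$, so that

$$\eta_i\|g_i\|^2\le2\big(\mathcal E_S(f_i^S)-\mathcal E_S(f_{i+1}^S)\big),\tag{3.4}$$

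and the same bound follows by telescoping. Now (3.2) with $w=0$ gives $\|h_{j+1}\|^2\le R^2+1$. This completes the induction and proves the first part of (3.3).

If $\theta>1/2$, the second part follows from $\sum_{j\ge s}\eta_j^2\le Cs^{1-2\theta}$ and $s\ge\tau_s$. If $\theta\le1/2$, then (3.2) with $w=0$ gives $\min_{j<s}G(h_j)\le C/\tau_s$. By (3.4) the empirical risk is nonincreasing, so $\mathcal E_S(f_s^S)-\mathcal E_S(f_t^S)\le C/\tau_s+2W$. Summing (3.4) from $s$ to $t-1$ gives the claim. □

We next express doubling through the Bregman remainder

$$D(u,r)=\phi(u+r)-\phi(u)-\phi'_-(u)r.$$

Equivalences of this kind are familiar from the theory of quasisymmetric maps; see [20].

**Lemma 3.3.** *The loss is doubling if and only if for every $b$ there is $c_0\in(0,1]$ such that*

$$D(u,-c_0r)\le D(u,r)\qquad(|u|,|r|\le b).\tag{3.5}$$

*In that case $\phi\in C^1$, and for every $b$ there are $C,p>0$ such that*

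$$|\phi'(u+r)-\phi'(u)|\,|r'|\le C\big(\Lambda^{-1}D(u,r)+\Lambda^pD(u,r')\big)\tag{3.6}$$

*whenever $|u|,|r|,|r'|\le b$ and $\Lambda\ge1$.*

*Proof.* Let $I(u,r)$ be the interval between $u$ and $u+r$, closed on the left and open on the right. Then

$$\tfrac12|r|\,\phi''(I(u,r/2))\le D(u,r)\le|r|\,\phi''(I(u,r)).$$

Assume (3.5). It gives $\phi''(I(u,-c_0r/2))\le(2/c_0)\phi''(I(u,r))$. Applying this at both ends of an interval $I$ yields $\phi''((1+c_0)I)\le(1+4/c_0)\phi''(I)$. Finitely many iterations prove doubling.

Conversely, assume doubling and put $M(s)=\phi''([u-s,u+s))$. On bounded ranges, $D(u,r)$ is comparable to $|r|M(|r|)$. Hence $D(u,-r)\le CD(u,r)$, and convexity gives (3.5). There are no atoms, since $\phi''(\{u\})\le C\phi''([u-s,u))\to0$ as $s\to0$.

The left side of (3.6) is at most $M(|r|)|r'|$. If $|r'|\le|r|/\Lambda$, this is bounded by the first term on the right. Otherwise doubling gives $M(|r|)\le C\Lambda^pM(|r'|)$, and it is bounded by the second. □

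*Proof of Theorem 2.2.* Since $\phi\in C^1$, we have $\nabla\mathcal E(f^*)=0$ and $G(h)=E\,D(f^*(\mathbf x),h(\mathbf x))$. On $B$, the corresponding empirical mean differs from $G$ by at most $CW$. Averaging (3.5) and (3.6), we obtain for $h,v\in B$ and $\Lambda\ge1$

$$G(-c_0v)\le G(v),\qquad|\langle\nabla\mathcal E_S(f^*+h),v\rangle|\le C\big\{\Lambda^{-1}G(h)+\Lambda^p(G(v)+W)\big\}.\tag{3.7}$$

The second bound also holds for $\nabla\mathcal E$.

The iterates are bounded, so we may assume that $\lambda\tau_t\ge1$. Let $\varrho\le1/4$ be chosen below; the constants up to (3.10) do not depend on it. Put

$$T_k=\lambda^{-1}\varrho^{-(p+1)k},\qquad\mathcal N=\|f_\lambda-f^*\|^2+\lambda^{\alpha_0}+\tau_tW.$$

For $k\ge0$, let $t_k$ be the first index with $\tau_{t_k}\ge T_k$, so that $\tau_{t_k}\le2T_k$. We consider only those $k$ with $t_k\le t$. Put $a_k=\|h_{t_k}\|^2$, $t_{-1}=1$ and $a_{-1}=1$. Block $k$ consists of the indices $t_{k-1}\le j<t_k$. Lemma 3.2 with $w=0$ gives

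$$\sum_{j\text{ in block }k}\eta_jG(h_j)\le C(a_{k-1}+\mathcal N),\qquad a_l\le C(a_{k-1}+\mathcal N)\quad(l\ge k).\tag{3.8}$$

Fix $l\ge0$, and let $v=h_r$ minimize $G$ over block $l+1$. This block lasts at least $T_{l+1}/2$, so $T_{l+1}(G(v)+W)\le C(a_l+\mathcal N)$. Sum (3.2) from $t_l$ to $r-1$ with $w=-c_0v$. By (3.7) the risk terms are nonpositive, and we get

$$(1+2c_0)\|v\|^2\le a_l+2c_0\langle h_{t_l},v\rangle+C\mathcal N.\tag{3.9}$$

To bound the inner product, write

$$h_{t_l}=(f_\lambda-f^*)+\lambda^{-1}\nabla\mathcal E(f_\lambda)-\sum_{j<t_l}\eta_jg_j.$$

On block $k\le l$, apply (3.7) with $\Lambda=\varrho^{-(l+1-k)}$, for which $\Lambda^pT_k=T_{l+1}/\Lambda$. By (3.8), the block contributes at most $C\varrho^{l+1-k}(a_{k-1}+\mathcal N)$. By (3.1), the term $\lambda^{-1}\nabla\mathcal E(f_\lambda)$ obeys the same bound as block $0$. Also $2\langle f_\lambda-f^*,v\rangle\le\mathcal N+\|v\|^2$ and $a_{l+1}\le\|v\|^2+C\mathcal N$. Therefore

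$$(1+c_0)a_{l+1}\le a_l+C_1\sum_{k=0}^l\varrho^{l+1-k}a_{k-1}+C_1\mathcal N.\tag{3.10}$$

Put $q=(1+c_0/2)/(1+c_0)\in[3/4,1)$, and fix $\varrho\le\min\{1/4,c_0/(4C_1)\}$. Since $\sum_{i\ge1}(\varrho/q)^i\le2\varrho$, induction gives $a_l\le C_2(q^l+\mathcal N)$ with $C_2=\max\{(R+1)^2,2C_1/c_0\}$.

Take the largest $l$ with $t_l\le t$. Then $\tau_t<T_{l+1}$, so $q^l\le C(\lambda\tau_t)^{-\alpha_1}$ with $\alpha_1=\log q/((p+1)\log\varrho)$. Finally $\|h_t\|^2\le a_l+C\mathcal N$. Lemma 3.1 now gives (2.2) with $\alpha=\min\{\alpha_0,\alpha_1\}$. □

Both lower bounds keep the iterates close to a prescribed sequence of points, which we call *guides*.

**Lemma 3.4.** *Let $w_0,\dots,w_k\in B$ and $\chi_i\ge0$. Suppose that for each $i<k$,*

$$h\in B,\quad G(h)\le G(w_i)\quad\Longrightarrow\quad\|h-w_{i+1}\|^2\le\|h-w_i\|^2+\chi_i.\tag{3.11}$$

*Under the assumptions of Lemma 3.2, there is $i\le k$ such that*

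$$\|h_t-w_i\|^2\le\|h_1-w_0\|^2+\sum_{l<i}\chi_l+2\tau_tG(w_k)+\sum_{j<t}\zeta_j.$$

*Proof.* Start with $i=0$. Before iteration $j$, increase $i$ as long as $i<k$ and $G(h_j)\le G(w_i)$. By (3.11), each increase adds at most $\chi_i$ to the squared distance from the current guide. When the increases stop, $G(w_i)-G(h_j)\le G(w_k)$. Apply (3.2) with $w=w_i$ and sum over $j$. □

For $0\le s<|\phi'(0)|$, put $\psi_s(u)=\phi(u)+su$. If $s>0$, this function has a minimizer $u(s)>0$. Write $Q_s(r)=\psi_s(u(s)+r)-\psi_s(u(s))$.

**Lemma 3.5.** *Almost every $s\in(0,|\phi'(0)|)$ is good, in the sense that $Q_s(r)/r^2$ is bounded away from zero on each bounded set of $r\ne0$.*

*Proof.* The function $u(s)$ is nonincreasing, so it is differentiable almost everywhere. At a point of differentiability, $|u(s')-u(s)|\le C|s'-s|$ for $s'$ near $s$. The minimality of $u(s)$ and $u(s')$ gives

$$Q_s(r)\ge\psi_s(u(s)+r)-\psi_s(u(s'))\ge(s-s')\big(u(s)+r-u(s')\big).$$

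Taking $s'=s-\epsilon r$ with $\epsilon>0$ small gives $Q_s(r)\ge\epsilon r^2/2$. □

*Proof of Theorem 2.4.* We use the linear kernel on a finite subset of $\mathbb R^3$, with $\rho^-$ concentrated at the origin. Let $e_0,e_1,e_2$ be the standard basis and $h^{(i)}$ the coordinates of $h$. Put

$$f^*=e_0-e_1,\qquad v=e_2-e_1,\qquad w_0=2e_1+2e_2,\qquad w_1=4e_2.$$

Fix a good $s$, and put $u_1=u(s)$, $Q=Q_s$ and $P=Q(-2u_1)+1$. Choose $\lambda_0\in(0,\varepsilon]$ so small that $Q(u_1h^{(0)})+Q(-u_1h^{(1)})\le2\lambda_0$ implies $|h^{(0)}|+|h^{(1)}|\le\varepsilon^2$.

Let $M=16P/(\varepsilon\lambda_0)$. By Lemma 3.3 there are $u,r$, in a bounded range depending only on $\phi$, with $D(u,-r/(4M))>D(u,4r)$. Convexity gives $D(u,-r/4)>MD(u,4r)$. Put $x=(u-r)e_0+rv$, so that $\langle f^*,x\rangle=u$, and define

$$\Gamma(h)=A\,Q(u_1h^{(0)})+Q(-u_1h^{(1)})+2P\,\frac{D(u,\langle h,x\rangle)}{D(u,-r/4)}+\frac1A\,Q(u_1h^{(0)}+h^{(2)}).$$

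This function is nonnegative and vanishes only at $0$. Its third term is at least $2P$ if $h^{(0)}=0$ and $\langle h,v\rangle\le-1/4$. By compactness, for large $A\ge1$,

$$\Gamma(w_0)<P<\min\{\Gamma(h):h\in B,\ \langle h,v\rangle\le-\tfrac14\},\qquad\Gamma(w_1)<\frac{\varepsilon\lambda_0}8.\tag{3.12}$$

We now realize a small perturbation of $\Gamma$ as an excess risk. For some $y\in\mathbb R^3$, the function $\Gamma(h)+\langle h,y\rangle$ is a positive combination of the functions $\phi(\langle f^*+h,z\rangle)-\phi(\langle f^*,z\rangle)$ with $z\in\{u_1e_0,\,-u_1e_1,\,x,\,u_1e_0+e_2\}$. Add the point $z=\epsilon y$ with weight $1/(\epsilon|\phi'_-(\epsilon\langle f^*,y\rangle)|)$. It contributes $-\langle h,y\rangle$ plus a nonnegative remainder. As $\epsilon\to0$, the remainder tends to zero uniformly on $B$, because $\phi'_-$ is continuous at $0$. We absorb it into $\Gamma$ while keeping (3.12).

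Multiply all weights by a small $\varsigma\in(0,1]$ and put the remaining mass of $\rho^+$ at the origin. Then $G=\varsigma\Gamma$, and $\kappa$ is bounded independently of $\varepsilon$.

Take $\lambda=\varsigma\lambda_0$. By (3.1), $h=f_\lambda-f^*$ satisfies $\Gamma(h)\le2\lambda_0$, and hence $\|h\|^2\le|h^{(0)}|+|h^{(1)}|\le\varepsilon^2$.

On the other hand, $\|h_1-w_0\|^2=6$ and $\|h-w_1\|^2-\|h-w_0\|^2=8-4\langle h,v\rangle$ for every $h$. So (3.11) holds with $\chi_0=9$. In the range (2.3), with $c$ small, the last two terms in Lemma 3.4 total at most $1/2$. Thus $\|h_t-w_0\|^2\le6.5$ or $\|h_t-w_1\|^2\le15.5$. Since $\|w_0\|^2=8$ and $\|w_1\|^2=16$, both cases give $\|h_t\|>1/16$. □

We turn to Theorem 2.6, and assume its hypotheses from now on. We first construct guides that rotate forever, and then a distribution that makes the iterates follow them. The function $f^*$ is chosen first and is shown at the end to be the minimizer of least norm.

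Let $\mathcal L=\{u(s):s\text{ good}\}\subset(0,1]$. Since $\phi(u(s))\le s$, we have $\sup\mathcal L=1$.

Fix $o\in U$, put $\Phi(x)=K_x-K_o$, and write $\Phi'$ for its derivative. The function $\|\Phi\|^2$ is not constant, so its gradient is nonzero at some $x_*\in U\setminus\{o\}$. We shall take

$$f^*=u_*\frac{\Phi(x_*)}{\|\Phi(x_*)\|^2},\qquad F(x)=\langle f^*,\Phi(x)\rangle,$$

with $u_*\in\mathcal L$ close to $1$. Then $F(x_*)=u_*$ and $\nabla F(x_*)\ne0$. Put $\nu=\nabla F/|\nabla F|^2$. Fix an open ball $U_0\subset U\setminus\{o\}$ around $x_*$ and a constant $L$ such that, for all $u_*$ close to $1$,

$$|F-1|<u_0/4,\qquad\nabla F\ne0,\qquad\|\Phi'\nu\|\le L\qquad\text{on }U_0.$$

Fix also an $R$ that is valid for all these $u_*$, and put $A=4(1+(R+2)L)$. The radius of rotation will be a number $a>0$ satisfying

$$a\le\min\{1,\ 1/(4L),\ u_0/(16\kappa)\}.\tag{3.13}$$

We use two kinds of points in $U_0$.

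* A *pin* $y$ imposes the constraint $\langle h,\Phi(y)\rangle=0$. For a finite set $Y$ of pins, $V(Y)$ is the subspace they define and $P_Y$ is the orthogonal projection onto it.
* A *wall* is a point $z$ with $F(z)>1$. It imposes the constraint $\langle f^*+h,\Phi(z)\rangle\ge1$.

For $y\in Y$ with $F(y)=1$, put

$$\Pi(Y,y)=\{P_Y\Phi'(y)\xi:\ \xi\perp\nabla F(y)\}.$$

By regularity, $P_Y\Phi'(y)$ is injective. Hence $\dim\Pi(Y,y)=d-1\ge2$, however many pins there are.

**Lemma 3.6.** *For $v\in\Pi(Y,y)$ and $\sigma>0$ there is a wall $z$ such that, for $h\in V(Y)$:*

*(1) if $\|h\|\le2a$ and $\langle h,v\rangle\ge-\sigma$, then $h$ satisfies the wall strictly;*

*(2) if $h\in B$ satisfies the wall, then $\langle h,v\rangle>-A\sigma$.*

*Proof.* Write $v=P_Y\Phi'(y)\xi$ with $\xi\perp\nabla F(y)$, and take $z=y+\epsilon(\xi+3\sigma\nu(y))$. As $\epsilon\downarrow0$, uniformly on $V(Y)\cap B$,

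$$\frac{\langle f^*+h,\Phi(z)\rangle-1}{\epsilon}\longrightarrow\langle h,v\rangle+3\sigma\big(1+\langle h,\Phi'(y)\nu(y)\rangle\big).$$

Choose $\epsilon$ so that the error is less than $\sigma/2$. The last bracket is at least $1/2$ when $\|h\|\le2a$, and at most $A/4$ on $B$. This gives (1) and (2). Taking $h=0$ in (1) shows that $F(z)>1$. □

**Definition 3.7.** A *track* is a sequence of entries $(Y_i,Z_i,w_i)$, $i\ge0$, with a cost $\chi_i>0$ for each step from $i$ to $i+1$. The finite sets $Y_i$ of pins and $Z_i$ of walls are nondecreasing in $i$, and:

(T1) $w_i\in V(Y_i)$, $\|w_i\|<2a$, and $w_i$ satisfies the walls in $Z_i$ strictly;

(T2) every $h\in V(Y_i)\cap B$ satisfying the walls in $Z_i$ has $\|h-w_{i+1}\|^2<\|h-w_i\|^2+\chi_i$.

**Proposition 3.8.** *There are $u_*\in\mathcal L$, a radius $a$ satisfying (3.13), and an infinite track such that:*

*(1) $x_*$ is a pin, and $F(y)\in\mathcal L$ for every pin $y$;*

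*(2) $Y_0$ is a single point, $Z_0$ is empty, and $\|w_0+P_{Y_0}f^*\|<a/20$;*

*(3) $\sum_i\chi_i\le a^2/400$;*

*(4) for every $i$ there are $j,j'\ge i$ with $\|w_j-w_{j'}\|\ge a$.*

*Proof.* We use the following stability principle. Suppose that an affine inequality holds strictly for all $h$ in a closed ball of a closed subspace that satisfy finitely many nonstrict affine inequalities. Then this remains true after sufficiently small changes, in norm, of the projection onto the subspace and of the affine functionals. Indeed, counterexamples for changes tending to zero would have a weak cluster point contradicting the original statement. Note that the inequality in (T2) is affine in $h$.

Call a finite track with last entry $(Y,Z,w)$ *ready at* $y\in Y$ if the following hold:

* $F(y)=1$, $w\in\Pi(Y,y)$ and $\|w\|=a$;
* every $h\in V(Y)$ with $\|h\|\le2a$ and $\langle h,w\rangle\ge0$ satisfies the walls in $Z$ strictly.

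*Step 1: a quarter turn.* Consider a ready track and an integer $k\ge1$. Put $e=w/a$, and choose a unit vector $e'\in\Pi(Y,y)$ orthogonal to $e$. Set

$$\Delta=\frac\pi{2k},\qquad\gamma_i=a(e\cos i\Delta+e'\sin i\Delta),\qquad v_i=\gamma_{i+1}-\gamma_i,\qquad\sigma=a^2\Delta^2.$$

For $0\le l<k$, let $z_l$ be the wall given by Lemma 3.6 for $v_l$ and $\sigma$. Append the entries

$$\big(Y,\ Z\cup\{z_l:l\le i,\ l<k\},\ \gamma_i\big),\qquad i=0,\dots,k.$$

Condition (T1) holds because $\langle\gamma_i,w\rangle\ge0$ and, for $l\le i$,

$$\langle\gamma_i,v_l\rangle=a^2\big(\cos((i-l-1)\Delta)-\cos((i-l)\Delta)\big)\ge-\sigma.$$

Since $\|h-\gamma_{i+1}\|^2-\|h-\gamma_i\|^2=-2\langle h,v_i\rangle$, condition (T2) holds with cost $2A\sigma$ per step. A step that does not move the guide can be given any positive cost. So the turn costs less than $5Aa^2/k$, and it ends at $ae'$.

We have $\langle v_l,e'\rangle\ge0$ and $\|v_l\|\le a\Delta$. Hence the new walls are satisfied strictly whenever

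$$h\in V(Y),\qquad\|h\|\le2a,\qquad\langle h,e'\rangle\ge0,\qquad|\langle h,e\rangle|\le a\Delta.\tag{3.14}$$

*Step 2: the start.* Fix an integer $k_0\ge4800A$. For the moment take $u_*=1$. Let $y\ne x_*$ tend to $x_*$ on the surface $\{F=1\}$, and put $g=-P_{\{y\}}f^*$. This is a fixed nonzero multiple of

$$P_{\{y\}}\big(\Phi(x_*)-\Phi(y)\big)=P_{\{y\}}\Phi'(y)(x_*-y)+o(|x_*-y|).$$

The component of $x_*-y$ along $\nabla F(y)$ is $o(|x_*-y|)$, and $P_{\{y\}}\Phi'(y)$ is uniformly bounded below. Thus $a:=\|g\|\to0$, and the distance from $g$ to $\Pi(\{y\},y)$ is $o(a)$.

Let $w$ be the projection of $g$ onto $\Pi(\{y\},y)$, rescaled to length $a$. Fix $y$ so that (3.13) holds strictly and

$$\|w-g\|<\frac a{2k_0}.\tag{3.15}$$

Now replace $u_*$ by an element of $\mathcal L$ close to $1$, move $y$ slightly onto the new surface $\{F=1\}$, and recompute $g,a,w$. By continuity the strict inequalities persist. From here on, $f^*$ and $a$ are fixed.

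The track with the single entry $(\{y\},\emptyset,w)$ is ready at $y$. Make a turn with $k=k_0$. The vector $e'$ lies in $\Pi(\{y\},y)$ and is orthogonal to $w$, so it is orthogonal to $g$. Since $V(\{y,x_*\})=V(\{y\})\cap g^\perp$, we get $e'\in\Pi(\{y,x_*\},y)$.

Append an entry that adds the pin $x_*$ and keeps the guide $ae'$. If $h\in V(\{y,x_*\})$ and $\|h\|\le2a$, then

$$|\langle h,e\rangle|=|\langle h,w-g\rangle|/a\le a/k_0\le a\Delta.$$

By (3.14), the track is again ready at $y$.

*Step 3: a new plane.* Suppose that the track is ready at $y$, and make a turn. Choose $\xi,\xi'\perp\nabla F(y)$ whose images under $P_Y\Phi'(y)$ are $e,e'$. Take points $y'=y+\epsilon\xi+o(\epsilon)$ on $\{F=1\}$ and vectors $\xi'_\epsilon\perp\nabla F(y')$ tending to $\xi'$. Put $Y'=Y\cup\{y'\}$.

Since $P_Y\Phi(y')/\epsilon\to e$, the projection $P_{Y'}$ converges in norm to the projection onto $V(Y)\cap e^\perp$. Consequently

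$$w':=a\,\frac{P_{Y'}\Phi'(y')\xi'_\epsilon}{\|P_{Y'}\Phi'(y')\xi'_\epsilon\|}\longrightarrow ae'.\tag{3.16}$$

Append the entry with pins $Y'$, the current walls and the guide $w'$. Its cost can be made arbitrarily small.

Let $h\in V(Y)\cap e^\perp$ with $\|h\|\le2a$ and $\langle h,e'\rangle\ge0$. It satisfies the walls preceding the turn strictly, by readiness, and the new walls strictly, by (3.14). By the stability principle, the extended track is ready at $y'$ for small $\epsilon$. In particular, $w'$ satisfies (T1). Fix such an $\epsilon$.

*Step 4: adjusting the old pin.* In every entry containing $y$, replace $y$ by a nearby point at which $F\in\mathcal L$. This is possible because $\sup\mathcal L=1$ and $\nabla F\ne0$. Recompute the last guide by (3.16), and project each other guide onto its new subspace.

By linear independence, the projections depend continuously on the position of the pin. For a sufficiently small move, the stability principle preserves (T1), (T2) and readiness at $y'$. We also keep the inequality in (2), which holds initially by (3.15), and we move each guide by less than $a/10$.

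Repeat Steps 3 and 4 with $k=2k_0,4k_0,\dots$. Each entry is changed at most twice, so we obtain an infinite track satisfying (1) and (2). A turn together with the following step costs at most $6Aa^2/k$. The total is at most $12Aa^2/k_0\le a^2/400$. The endpoints of each turn remain at distance at least $(\sqrt2-0.4)a>a$, which proves (4). □

It remains to realize pins and walls by a ranking problem. At a pin $x$, choose a good $s(x)\in(0,1)$ with $u(s(x))=F(x)$. At a wall, put $s(x)=0$. Let $\mu$ be a measure of mass $1/2$ on the pins and walls that charges at least one pin. With $\delta_o$ denoting the point mass at $o$, define

$$q=\Big(1+2\int s\,d\mu\Big)^{-1},\qquad\rho^+=\tfrac12\delta_o+\mu,\qquad\rho^-=q\delta_o+(1-q+qs)\mu.\tag{3.17}$$

Both are probability measures. Denote their risk by $\mathcal E_\mu$.

**Lemma 3.9.** *For every measurable $f$,*

$$\mathcal E_\mu(f)-\mathcal E_\mu(f^*)\ge q\int\big[\psi_{s(x)}(f(x)-f(o))-\psi_{s(x)}(F(x))\big]\,d\mu(x)\ge0.\tag{3.18}$$

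*The first inequality is an equality if $f=f^*+h$ with $\|h\|\le2a$. For $f=f^*+h$, the integrand vanishes at $x$ exactly when $h$ satisfies the constraint of $x$.*

*Proof.* Put $v=f-f(o)$ and $\mu'=(1-q+qs)\mu$, which has mass $1-q>0$. Then

$$\mathcal E_\mu(f)=\frac q2\phi(0)+q\int\phi(v)\,d\mu+\frac12\int\phi(-v)\,d\mu'+\iint\phi(v(x)-v(x'))\,d\mu(x)\,d\mu'(x').$$

We may assume that this is finite, and then $v$ is $\mu$-integrable. In the last two terms, use $\phi(u)\ge\phi(0)-u$. The resulting linear terms add up to

$$\int v\,d\mu'-(1-q)\int v\,d\mu=q\int sv\,d\mu.$$

Thus $\mathcal E_\mu(f)\ge\mathrm{const}+q\int\psi_s(v)\,d\mu$. If $\|f-f^*\|\le2a$, then $|v-1|\le u_0/2$ on $U_0$ by (3.13). In that case the last two terms evaluate $\phi$ only on $(-\infty,u_0]$, and equality holds.

Finally, at a pin, $F(x)$ is the unique minimizer of $\psi_{s(x)}$. At a wall, $F(x)>1$ and the minimizers of $\psi_0=\phi$ form $[1,\infty)$. □

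*Proof of Theorem 2.6.* Take the track of Proposition 3.8. Let $\mu_i$ be any measure of mass $1/2$ with support exactly $Y_i\cup Z_i$. By Lemma 3.9 and (T1), $f^*+w_i$ minimizes $\mathcal E_{\mu_i}$, and every minimizer satisfies the constraints of $Y_i\cup Z_i$. Hence (T2) gives

$$h\in B,\quad\mathcal E_{\mu_i}(f^*+h)\le\mathcal E_{\mu_i}(f^*+w_i)\quad\Longrightarrow\quad\|h-w_{i+1}\|^2<\|h-w_i\|^2+\chi_i.\tag{3.19}$$

We connect the track to the starting point $h_1=-f^*$. Put $b=h_1-P_{Y_0}h_1\ne0$, and fix an integer $J\ge800R^2/a^2$. For $1\le j\le J$, set

$$w_{-j}=w_0+\frac jJ\,b,\qquad\mu_{-j}=\mu_0,\qquad\chi_{-j}=\frac{2R^2}{J^2}.$$

These guides lie in $B$, and $\|h_1-w_{-J}\|<a/20$. Write $h-P_{Y_0}h=rb$. The risk $\mathcal E_{\mu_0}(f^*+h)$ is a convex function of $r$ alone, with unique minimizer $r=0$. For $i=-j$, the hypothesis of (3.19) therefore forces $r\le j/J$. This gives

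$$\|h-w_{-j+1}\|^2-\|h-w_{-j}\|^2\le\|b\|^2/J^2<\chi_{-j}.$$

So (3.19) holds for all $i\ge-J$, and $\sum_{i\ge-J}\chi_i\le a^2/200$.

We now choose the weights. The set of $h\in B$ violating the conclusion of (3.19) is weakly compact, and the risk is weakly lower semicontinuous. On this set, the risk therefore exceeds $\mathcal E_{\mu_i}(f^*+w_i)$ by at least some $d_i>0$.

Choose $\mu_1,\mu_2,\dots$ successively, obtaining each from the previous one by transferring a very small fraction of its mass to the new points. The map $\mu\mapsto\mathcal E_\mu$ is Lipschitz from total variation to the uniform norm on $f^*+B$. If the fractions decrease fast enough, the $\mu_i$ converge to a measure $\mu$ that charges every pin and wall and satisfies

$$\sup_{f^*+B}|\mathcal E_\mu-\mathcal E_{\mu_i}|<\min\{d_i/2,\ 2^{-i}\}\qquad\text{for all }i\ge-J.$$

Let $\rho^\pm$ be given by (3.17) for this $\mu$. Then (3.11) holds for every $i\ge-J$, and $G(w_i)\to0$.

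By (3.18), $f^*\in\vartheta$. The point $x_*$ is a pin, and $f^*$ is a multiple of $\Phi(x_*)$. So (3.18) and Lemma 3.5 give $G(h)\ge c_1\langle h,f^*\rangle^2$ on $B$ for some $c_1>0$. Inserting this into (3.1) yields $\|f_\lambda-f^*\|^2\le\lambda/(4c_1)$. This proves (2.4), and it shows that $f^*$ is the minimizer of least norm.

Choose $c\le a/4$ so small that Lemmas 3.1 and 3.2 give $\sum_{j<t}\zeta_j\le a^2/400$ throughout the range (2.5). Apply Lemma 3.4 to $w_{-J},\dots,w_k$, with $k$ so large that $2\tau_tG(w_k)\le a^2/400$. We obtain an index $i$ with $\|h_t-w_i\|^2\le a^2/80$, so that $\|h_t-w_i\|<a/8$.

Suppose that $f^*+h\in\vartheta\cap\mathcal H_K$ and $\|h-h_t\|<a/4$. Then $h\in B$ and $G(h)=0$, so (3.11) applies to $h$ at every index. For all $j\ge i$,

$$\|h-w_j\|\le\|h-w_i\|+\Big(\sum_l\chi_l\Big)^{1/2}<\frac a4+\frac a8+\frac a8=\frac a2.$$

This contradicts Proposition 3.8(4) and proves (2.5).

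For the penalized algorithm of [1] with $\lambda\le1$, replace $\mathcal E_S$ by $\mathcal E_S+\frac\lambda2\|\cdot\|^2$. Lemma 3.2 then holds with $W+C\lambda$ in place of $W$, and the argument is unchanged as long as $\lambda\tau_t\le c$. □
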